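\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{xcolor,mdframed}
\usepackage{hyperref}

\mdfdefinestyle{mainthm}{linewidth=0.5pt,linecolor=black!40,backgroundcolor=black!3,skipabove=6pt,skipbelow=6pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tstar}{\boldsymbol{T}^{*}}
\newcommand{\Tn}{\boldsymbol{T}_{n}}
\newcommand{\Tabc}{\boldsymbol{T}_{n}^{\mathrm{ABC}}}
\DeclareMathOperator{\Var}{Var}

\title{A One-Derivative Proof of Bias Reduction in Drifting Models}
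\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting models learn from softmax-weighted centroids, which are biased when computed on a minibatch of $n$ samples.
Zhang, Deng, Lu, Wang and Zhang showed that their \emph{Analytical Bias Correction} (ABC) lowers this bias from $O(1/n)$ to $O(1/n^2)$.
Their proof expands the centroid and the correction separately and matches the leading terms.
In this paper, we prove the theorem directly, under the same assumptions.
In the normalizing factor of each sample, we raise that sample's own weight to its upper bound.
This removes the bias exactly, and one scalar derivative bounds the cost of the change.
A one-line symmetry estimate finishes the proof, with no Taylor expansion, concentration inequality or case distinction.
The resulting bound is explicit, holds for every $n\geq1$, and does not involve the dimension.
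The same tools give short proofs of their leading-order bias formula and their variance guarantee.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Drifting models~\citep{deng2026} train a one-step generator by moving its samples along the difference of two kernel-weighted centroids.
Each centroid is a ratio of expectations, which training replaces by a ratio of sums over $n$ samples.
Zhang et al.~\citep{zhang2026} computed the resulting bias up to $O(1/n^2)$ (their Theorem~3.3).
Their main result (Theorem~4.1) is that subtracting a plug-in estimate of the leading term leaves a bias of $O(1/n^2)$.

Their proof follows the design of the estimator.
It first obtains the bias formula from a multivariate Taylor expansion with a fourth-order remainder.
This requires Hoeffding's inequality to discard small denominators, and a count of third and fourth mixed moments.
It then splits the correction into two terms, treating one by another expansion and the other by a covariance estimate.
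The $1/n$ terms cancel at the end.

We observe that the cancellation can be seen before any expectation is taken.
The error of the corrected centroid is a sum of independent mean-zero vectors, each multiplied by a random scalar.
Bias arises only because the $i$-th scalar depends on the $i$-th kernel weight.
If $S$ denotes the total weight, the derivative that measures this dependence is $-1/S^2$ without the correction and $O(1/S^3)$ with it.
Since the weights add up to $S$, the total effect is $O(1/S^2)$.
Section~\ref{sec:abc} turns this observation into a proof.

Our contributions are the following.
\begin{enumerate}
\item We prove the bias reduction theorem from one derivative and one symmetry estimate (Theorem~\ref{thm:abc} and Lemma~\ref{lem:inverse}).
The proof computes neither the bias of the uncorrected centroid nor the mean of the correction.
\item We also reprove the leading-order bias formula (Theorem~\ref{thm:bias}) and the variance guarantee (Proposition~\ref{prop:variance}).
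All three results come with explicit constants for every $n\geq1$.
\end{enumerate}

\subsection{Related Work}
\label{sec:related}

\paragraph{Drifting models.}
The framework is due to Deng et al.~\citep{deng2026}, and Lai et al.~\citep{lai2026} pointed out that its minibatch field is a ratio estimator subject to bias.
The ABC estimator and the asymptotic forms of all the guarantees below are those of Zhang et al.~\citep{zhang2026}, who relate the correction to the ratio estimator of Tin~\citep{tin1965}.
Theirs is the only earlier proof of the ABC theorem that we know.

\paragraph{Ratio estimators and self-normalization.}
David and Sukhatme~\citep{david1974} justified the classical approximations for ratio estimators with error bounds.
For self-normalized importance sampling, Agapiou et al.~\citep{agapiou2017} gave finite-sample $O(1/n)$ bounds on the bias and the mean squared error, and our variance proof reuses their argument for the latter.
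Deligiannidis et al.~\citep{deligiannidis2024} established the limit of $n$ times the bias for unbounded weights, assuming an inverse moment of the weight.
Cardoso et al.~\citep{cardoso2022} reduce the bias by iterated resampling.

\paragraph{Leaving one sample out.}
Making the normalizer independent of the sample it multiplies is a known device in importance sampling~\citep{skare2003,deligiannidis2024}, and it is our starting point.
The closest idea is that of Skare, B{\o}lviken and Holden~\citep{skare2003}, who gain one order in $n$ by dividing each weight by the sum of the \emph{other} weights.
Their estimator differs from ABC.
We use the device only in the analysis, and we raise the weight to its upper bound instead of deleting it.
The denominator then never decreases, so small denominators need no separate treatment.
Lemma~\ref{lem:inverse} is the analogue, for bounded summands, of a classical inverse-moment estimate for the binomial law (see Chao and Strawderman~\citep{chao1972}), and we claim no novelty for it.
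No cited result is assumed in our proofs.

\section{Preliminaries}
\label{sec:prelim}

\textbf{The centroid and its minibatch estimate.}
Fix a query $\bx$ and a kernel $k$.
Let $\by,\by_1,\by_2,\dots$ be i.i.d.\ in $\RR^D$, with weights $w=k(\bx,\by)$ and $w_i=k(\bx,\by_i)$.
Our only assumptions are those of~\citep{zhang2026}: for some constants $M,C>0$,
\begin{equation}\label{eq:assume}
  0<w\leq M \quad\text{and}\quad \|\by\|\leq C \qquad\text{almost surely}.
\end{equation}
Write $\mu=\EE[w]>0$, $\kappa=M/\mu$, $S_m=w_1+\dots+w_m$ and $S=S_n$.
The target centroid and the minibatch centroid are
\[
  \Tstar=\frac{\EE[w\by]}{\mu},
  \qquad
  \Tn=\sum_{i=1}^n\alpha_i\by_i,
  \qquad\text{where}\quad \alpha_i=\frac{w_i}{S}.
\]
Dividing $k$ by $M$ changes neither the centroids nor $\kappa$.
In all proofs we therefore take $M=1$, so that $\kappa=1/\mu$.

\medskip\noindent
\textbf{Centering.}
Put $\bu_i=\by_i-\Tstar$.
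By the definition of $\Tstar$, we have $\|\bu_i\|\leq2C$ and $\EE[w_i\bu_i]=\mathbf0$.
Independence then gives
\begin{equation}\label{eq:center}
  \EE[g\,w_i\bu_i]=\mathbf0
  \qquad\text{for every bounded function $g$ of $(w_j)_{j\neq i}$}.
\end{equation}

\medskip\noindent
\textbf{The size of the denominator.}
The rate $1/n^2$ comes from the following estimate.

\begin{lemma}[Inverse moment]\label{lem:inverse}
Let $M=1$ and $h(s)=\frac{1}{(s+1)(s+2)}$. For every $m\geq0$,
\[
  \EE[h(S_m)]\leq\frac{\kappa^2}{(m+1)(m+2)}.
\]
\end{lemma}
\begin{proof}
The weights $w_{m+1}$ and $w_{m+2}$ are at most $1$, and they are independent of each other and of $S_m$. Hence
\[
  \mu^2\,\EE[h(S_m)]
  =\EE\Bigl[\frac{w_{m+1}}{S_m+1}\cdot\frac{w_{m+2}}{S_m+2}\Bigr]
  \leq\EE\Bigl[\frac{w_{m+1}}{S_{m+1}}\cdot\frac{w_{m+2}}{S_{m+2}}\Bigr]
  =\frac{1}{m+1}\,\EE\Bigl[\frac{w_{m+2}}{S_{m+2}}\Bigr]
  =\frac{1}{(m+1)(m+2)}.
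\]
The last two equalities follow by averaging over permutations of the first $m+1$ weights, and then of all $m+2$.
\end{proof}

\section{The Bias Problem}
\label{sec:bias}

In this section, we recover the formula that motivates ABC~\citep[Theorem~3.3]{zhang2026}.
The proof of the main theorem does not use it, and the reader may go directly to Section~\ref{sec:abc}.

\begin{mdframed}[style=mainthm]
\begin{theorem}[Leading-order bias]\label{thm:bias}
Under~\eqref{eq:assume}, for every $n\geq1$,
\[
  \biggl\|\,\EE[\Tn]-\Tstar+\frac{\EE[w^2(\by-\Tstar)]}{n\mu^2}\,\biggr\|
  \leq\frac{12\,C\kappa^2}{n^2}.
\]
\end{theorem}
\end{mdframed}

\begin{proof}
Let $s_i=S-w_i$.
Applying the identity $\frac1S=\frac{1}{s_i+c}+\frac{c-w_i}{s_i+c}\cdot\frac1S$ with $c=1$ and then with $c=2$ gives
\begin{equation}\label{eq:identity}
  \frac1S=\frac1{s_i+1}+(1-w_i)\,h(s_i)+\frac{r_i}{S},
  \qquad\text{where}\quad
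  r_i=\frac{1-w_i}{s_i+1}\cdot\frac{2-w_i}{s_i+2}.
\end{equation}
For both values of $c$ we have $0\leq\frac{c-w_i}{s_i+c}=1-\frac{S}{s_i+c}\leq\frac{c}{S+c}$, so $0\leq r_i\leq2h(S)$.
Multiply~\eqref{eq:identity} by $w_i\bu_i$, sum over $i$ and take expectations.
By~\eqref{eq:center} and independence,
\begin{equation}\label{eq:exact}
  \EE[\Tn]-\Tstar
  =-n\,\EE[h(S_{n-1})]\,\EE[w_1^2\bu_1]+\EE\Bigl[\sum_i\alpha_ir_i\bu_i\Bigr].
\end{equation}
By Lemma~\ref{lem:inverse}, the last term has norm at most $4C/(n\mu)^2$.
The same lemma, together with $h(s)\geq(s+2)^{-2}$ and the convexity of $t\mapsto t^{-2}$, gives
\[
  \frac1{(n\mu)^2}\;\geq\;\EE[h(S_{n-1})]\;\geq\;\frac1{(n\mu+2)^2}\;\geq\;\frac1{(n\mu)^2}-\frac4{(n\mu)^3}.
\]
Since $\|\EE[w_1^2\bu_1]\|\leq2C\mu$, replacing $\EE[h(S_{n-1})]$ by $(n\mu)^{-2}$ in~\eqref{eq:exact} adds an error of at most $8C/(n\mu)^2$.
\end{proof}

\section{Analytical Bias Correction}
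\label{sec:abc}

We now recall the corrected estimator and prove the main theorem.

\subsection{Construction}

The sample version of the leading bias is $\Delta_n=\sum_i\alpha_i^2(\Tn-\by_i)$.
With $A=\sum_j\alpha_j^2$, the estimator of~\citep{zhang2026} is
\begin{equation}\label{eq:abc}
  \boxed{\;\Tabc=\Tn-\Delta_n=\sum_{i=1}^n\alpha_i\,(1+\alpha_i-A)\,\by_i.\;}
\end{equation}
Its coefficients are nonnegative because $A\leq1$, and their sum is $1+A-A=1$.
This is the convex hull guarantee of~\citep[Proposition~4.2]{zhang2026}.

\subsection{Formal Guarantees}

The following is~\citep[Theorem~4.1]{zhang2026} with an explicit constant.

\begin{mdframed}[style=mainthm]
\begin{theorem}[Bias reduction]\label{thm:abc}
Under~\eqref{eq:assume}, for every $n\geq1$,
\[
  \bigl\|\EE[\Tabc]-\Tstar\bigr\|\leq\frac{24\,C\kappa^2}{(n+1)(n+2)}.
\]
\end{theorem}
\end{mdframed}

\begin{proof}
Since the coefficients in~\eqref{eq:abc} sum to one,
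\[
  \Tabc-\Tstar=\sum_if_i\,w_i\bu_i,
  \qquad\text{where}\quad
  f_i=\frac{1+\alpha_i-A}{S}=\frac1S+\frac{w_i}{S^2}-\frac{\sum_jw_j^2}{S^3}.
\]
Regard $f_i$ as a function of $(w_1,\dots,w_n)\in(0,1]^n$.
On this cube $\alpha_j(S+2)=w_j+2\alpha_j\leq3$, so
\begin{equation}\label{eq:small}
  A\leq\max_j\alpha_j\leq\frac3{S+2}.
\end{equation}
When we differentiate in $w_i$, the terms $\pm1/S^2$ cancel:
\begin{equation}\label{eq:derivative}
  \frac{\partial f_i}{\partial w_i}
  =-\frac1{S^2}+\frac{1-2\alpha_i}{S^2}-\frac{2\alpha_i-3A}{S^2}
  =\frac{3A-4\alpha_i}{S^2}.
\end{equation}
By~\eqref{eq:small}, both $3A$ and $4\alpha_i$ lie in $[0,\frac{12}{S+2}]$, so $|\partial f_i/\partial w_i|\leq\frac{12}{S^2(S+2)}$.

Let $g_i\in[0,2]$ be the value of $f_i$ when $w_i$ is replaced by $1$.
As $w_i$ rises to $1$, the total weight rises from $S$ to at most $S+1$. Therefore
\[
  |f_i-g_i|\leq\frac{12}{S+2}\int_S^{S+1}\frac{dt}{t^2}=\frac{12\,h(S)}{S}.
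\]
Since $g_i$ depends only on the other weights, $\EE[g_iw_i\bu_i]=\mathbf0$ by~\eqref{eq:center}.
Using $\sum_iw_i\|\bu_i\|\leq2CS$ and then Lemma~\ref{lem:inverse}, we conclude that
\[
  \bigl\|\EE[\Tabc]-\Tstar\bigr\|
  =\Bigl\|\EE\sum_i(f_i-g_i)\,w_i\bu_i\Bigr\|
  \leq24\,C\,\EE[h(S)]
  \leq\frac{24\,C\kappa^2}{(n+1)(n+2)}.\qedhere
\]
\end{proof}

\begin{remark}[Why the weight is raised]
Deleting $w_i$ would introduce $1/(S-w_i)$.
Under~\eqref{eq:assume}, this can have infinite expectation for every $n$.
Raising $w_i$ keeps $g_i$ bounded, and the only singular factor left, $1/S$, is cancelled by $\sum_iw_i=S$.
This is why one estimate covers all minibatches.
\end{remark}

The bound~\eqref{eq:small} also shows that $\Delta_n$ is $O(1/n)$ in $L^2$, which yields the variance guarantee of~\citep[Proposition~4.3]{zhang2026}.
We write $\Var(X)=\EE\|X-\EE X\|^2$.

\begin{proposition}[Total variance]\label{prop:variance}
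Under~\eqref{eq:assume}, for every $n\geq1$,
\[
  \Var(\Tn)\leq16\,C^2\,\frac{\kappa}{n},
  \qquad
  \bigl|\Var(\Tabc)-\Var(\Tn)\bigr|
  \leq48\,C^2\Bigl(\frac\kappa n\Bigr)^{3/2}+36\,C^2\Bigl(\frac\kappa n\Bigr)^{2}.
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:variance}.

\section{Conclusion}

ABC gains an order in $n$ because it cancels the leading dependence of each sample's normalizing factor on that sample's own weight.
Equation~\eqref{eq:derivative} displays this cancellation.
Integrating it and applying Lemma~\ref{lem:inverse} proves the theorem of Zhang et al.\ under its original assumptions, with a bound for every minibatch size that depends on the distribution only through $C$ and $M/\EE[w]$.

\appendix

\section{Proof of Proposition~\ref{prop:variance} (Total Variance)}
\label{app:variance}

\begin{proof}
Take $M=1$. Since $S(\Tn-\Tstar)=\sum_iw_i\bu_i$, we have
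\[
  n\mu\,(\Tn-\Tstar)=\sum_iw_i\bu_i+(n\mu-S)(\Tn-\Tstar).
\]
Each of the two terms on the right has second moment at most $4C^2n\,\EE[w^2]\leq4C^2n\mu$.
For the first, this holds because its summands are independent with mean zero.
For the second, it holds because $\|\Tn-\Tstar\|\leq2C$ and $\EE(S-n\mu)^2=n\Var(w)$.
The triangle inequality in $L^2$ now gives $\Var(\Tn)\leq\EE\|\Tn-\Tstar\|^2\leq16C^2\kappa/n$.

By~\eqref{eq:small}, $\|\Delta_n\|\leq2CA\leq6C/(S+2)$.
Lemma~\ref{lem:inverse} then gives $\Var(\Delta_n)\leq36C^2\,\EE[h(S)]\leq36C^2\kappa^2/n^2$.
Finally, $\Tabc=\Tn-\Delta_n$ and the Cauchy--Schwarz inequality yield
\[
  \bigl|\Var(\Tabc)-\Var(\Tn)\bigr|\leq2\sqrt{\Var(\Tn)\Var(\Delta_n)}+\Var(\Delta_n),
\]
and inserting the two variance bounds completes the proof.
\end{proof}

\end{document}
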